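# Edge Counting for Local Persistence Diagrams of a Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistence diagrams of node neighborhoods serve as structural features in graph learning. Zhao, Ye, Chen and Wang support this practice with two lower bounds on the Wasserstein distance between diagrams from the two communities of a stochastic block model. In their setting the edge probabilities are constant and uniformly well estimated, and the two densities differ. We give a short counting proof in this setting, and show that the outcome depends on the values assigned to nodes. With their formula read word for word, both bounds hold whenever the between-community probability is positive. If instead each node takes the largest value of all its edges, as was probably intended, the 0-dimensional bound is false. The 1-dimensional bound then still holds for communities of comparable size with positive between-community probability. Raising these node values by any fixed positive amount restores both bounds for all community sizes.

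## 1 INTRODUCTION

Graph neural networks benefit from knowing the local structure around each node. Persistent homology summarizes this structure by recording the components and loops of a neighborhood as its edges are revealed in order of weight. It is natural to ask whether such a summary can tell nodes of different communities apart.

Zhao et al. (2020) address this question in their Theorem 1. They consider a stochastic block model with two communities of different densities, and weight each edge by its estimated probability. The theorem states two lower bounds on the distance between the local diagrams of nodes from different communities. For a graph with $n$ nodes, the bounds have order $n$ in dimension 0 and order $n^2$ in dimension 1.

The diagrams also depend on the values given to nodes, and the formula for these values has two readings. Taken word for word, it gives a node the value of its edge to the center of the neighborhood. Taken in context, it gives a node the largest value among all its edges.

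In this paper, we treat both readings with one elementary argument. If one diagram has many more points than the other in an isolated region away from the diagonal, every matching has to move the surplus. The surplus can be read from counts of edges, so we need neither the full diagrams nor an optimal matching. The only probabilistic tool in the lower bounds is Chebyshev's inequality. We make two contributions, both under the model assumptions of Zhao et al.

- We prove both bounds under the word-for-word reading, for all community sizes and with an explicit constant. We require a positive between-community probability, and show that this requirement cannot be dropped (Theorem 1).
- Under the second reading, we disprove the 0-dimensional bound. We prove the 1-dimensional bound for communities of comparable size with positive between-community probability, and show that these conditions are needed (Theorem 2). We then prove both bounds without these conditions when nodes precede their edges by any fixed margin (Theorem 3).

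The second reading is probably the intended one. *Under that reading we do not prove the full original statement, because its first inequality is false.*

**Related Work.** The model and the two bounds are due to Zhao et al. (2020). Their proof is in a supplement that was not available to us, so we cannot compare the arguments line by line. We know of no other proof. Their bounds are essentially differences of expected node and edge counts, and we do not claim the idea of comparing such counts. The journal version of their work (Yan et al., 2025) observes, for a distance-based filtration, that the triangles at a node can be counted from its diagram. It also offsets certain edge values from node values by one half, a device similar to our margin.

Our ingredients are standard. The division of edges into those that merge components and those that close cycles underlies the graph filtrations of Lee et al. (2012) and Songdechakraiwut and Chung (2020). Bauer et al. (2014) describe extended persistence points through the ranges of cycles. Lower bounds on Wasserstein distances by the number of displaced points are folklore; Dłotko and Hellmer (2021) give a general form.

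**Outline.** Section 2 fixes conventions and states the three theorems. Section 3 proves the lower bounds, and Section 4 proves the negative results.

## 2 PERSISTENT HOMOLOGY

We recall only what the proofs use. The general theory can be found in Edelsbrunner and Harer (2010).

**Graph Setting.** Let $X$ be a finite connected graph, and let $g$ be a real function on its nodes and edges. We place the value of each edge at its midpoint and interpolate linearly toward both ends. If every node has a value at least that of each of its edges, then $\{g\ge a\}$ deformation retracts onto the subgraph of nodes and edges with value at least $a$. In that case we recover the usual superlevel-set filtration. We write a persistence point as (upper coordinate, lower coordinate), and its *persistence* is the difference of the two.

As $a$ decreases, components of $\{g\ge a\}$ are born and merge. At each merge the younger component dies, which gives the point (birth level, merge level) of $\mathrm{Dg}_0X$. We omit the one component that never dies. Restoring it changes each count below by at most one and affects none of the theorems.

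The extended diagram $\mathrm{Dg}_1X$ has one point for each independent loop (Cohen-Steiner et al., 2009). By definition, the number of its points with both coordinates in $[s,t]$ is the dimension of the kernel of $\mathrm H_1(\{g\le t\})\to \mathrm H_1(X,\{g\ge s\})$. In a graph, this kernel consists of the cycles that lie in both $\{g\le t\}$ and $\{g\ge s\}$. This gives the following description.

> **Loop rule.** The number of points of $\mathrm{Dg}_1X$ with both coordinates in $[s,t]$ is the number of independent cycles in the subgraph formed by the edges along which $g$ stays in $[s,t]$.

**Metrics for Persistence Diagrams.** Each diagram also contains the diagonal, with infinite multiplicity. We write $|D\cap S|$ for the number of off-diagonal points of a diagram $D$ in a set $S$, counted with multiplicity.

**Definition 1.** *The 1-Wasserstein distance is $W_1(D,D')=\inf_\gamma\sum_{z\in D}\|z-\gamma(z)\|_\infty$, where $\gamma$ ranges over the bijections from $D$ to $D'$.*

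Another choice of norm changes only constants. The distance from a point to the diagonal is half its persistence.

### 2.1 Separation in the Stochastic Block Model

**SBM Model.** The nodes of $G$ form two communities $C_1,C_2$ of sizes $n_1,n_2$, and $n=n_1+n_2\to\infty$. Each pair $xy$ is an edge independently with probability $P_{xy}$. This probability is $p_i$ inside $C_i$ and $q$ between the communities. The parameters are constants with $0\le q<\min\{p_1,p_2\}$. "With high probability" means with probability tending to one.

The edges carry a function $f$ such that, with high probability,

$$|f(xy)-P_{xy}|\le\delta\quad\text{for every edge }xy,\qquad\text{where }\delta=o(1).$$

This is a premise of the original theorem, whose authors obtain $f$ from the estimator of Eldridge et al. (2016). We use no other property of $f$, and it may depend on $G$ in any way.

For a node $w$, let $G_w=(V_w,E_w)$ be the subgraph induced by $w$ and its neighbors. We call the edges at $w$ *spokes*. Fix $u\in C_1$ and $v\in C_2$, and set

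$$L_k=W_1(\mathrm{Dg}_kG_u,\mathrm{Dg}_kG_v),\qquad k=0,1.$$

The original theorem asserts that for any constant $\epsilon>0$, with high probability,

$$L_0\ \ge\ c\cdot\max_{i=1,2}\ n_i\,|p_i-q-\epsilon|,\tag{1}$$

$$L_1\ \ge\ c\cdot\max_{i=1,2}\ n_i^2\,|p_i^3-p_iq^2-2\epsilon|.\tag{2}$$

The text accompanying it restricts the claim to different densities, $p_1\ne p_2$. The constant $c$ is left unspecified. We require it to be positive and independent of $n$. It must depend on $\epsilon$, since the maxima are unbounded in $\epsilon$.

**Node Values.** The printed formula for node values is $f_w(x)=\max_{(w,x)\in E_w}f(w,x)$. We consider its two readings and one modification.

- *Spoke rule* (the formula word for word). A neighbor $x$ has value $f(wx)$, and the center $w$ has the largest value of its spokes. The middle of an edge may then enter the filtration before its ends.
- *Max rule* (the probable intention). Each node has the largest value among its edges in $G_w$.
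- *Margin rule.* The value of each node exceeds the values of all its edges in $G_w$ by at least a constant $\eta>0$. One example is to add $\eta$ to the node values of the max rule. Another is to let all nodes enter at the start.

Let $\Delta$ be the smallest nonzero difference among $q,p_1,p_2$. Let $\kappa>0$ be the least of the four numbers $p_i-q$ and $p_i^3-p_iq^2$.

**Theorem 1** (Spoke rule). *Suppose $p_1\ne p_2$ and $q>0$, and put $c_1=\Delta q^2\min\{p_1,p_2\}/33$. With high probability, $L_0\ge c_1n^2$ and $L_1\ge c_1n^2$. In particular, (1) and (2) hold for every $\epsilon>0$ with $c=c_1/(1+2\epsilon)$.*

**Theorem 2** (Max rule). *The following hold with high probability.*

*(a) If $p_1\neq p_2$, then $L_1\ge\frac{\Delta}{4}q^2|p_1-p_2|\,n_1n_2-o(n^2)$. Hence (2) holds if also $q>0$ and $n_1,n_2\ge\alpha n$ for a constant $\alpha>0$, with $c$ depending on $\alpha$.*

*(b) If $p_1=p_2$, or $q=0$, or $\min\{n_1,n_2\}=o(n)$, then $L_1=o(n^2)$. Hence (2) fails for every $c>0$ and $\epsilon<\kappa/2$.*

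*(c) For all parameters, $L_0=O(\delta n+\sqrt n)=o(n)$. Hence (1) fails for every $c>0$ and $\epsilon<\kappa/2$.*

**Theorem 3** (Margin rule). *Suppose $p_1\ne p_2$, and put $c_3=\min\{\eta,\Delta\}/5$. With high probability,*

$$L_0\ge c_3\max_i\, n_i(p_i-q),\qquad L_1\ge c_3\max_i\, n_i^2(p_i^3-p_iq^2).$$

*In particular, (1) and (2) hold for every $\epsilon>0$ with $c=c_3/(1+2\epsilon/\kappa)$.*

In each case the claims about (1) and (2) follow directly from the stated estimates. The two maxima are at most $(1+2\epsilon)n$ and $(1+2\epsilon)n^2$. They have orders exactly $n$ and $n^2$ when $\epsilon<\kappa/2$. For Theorem 3, note that $|a-\epsilon|$ and $|a-2\epsilon|$ are at most $a(1+2\epsilon/\kappa)$ whenever $a\ge\kappa$.

Informally, the right-hand side of (1) counts one persistence point per node. Under the max rule almost all of these points lie next to the diagonal, where they cost almost nothing. A margin moves them away from it.

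## 3 SEPARATION BY COUNTING

We first bound a distance by a difference of point counts. We then turn point counts into edge counts and estimate those. Each lower bound follows by choosing where to count.

### 3.1 Three Counting Lemmas

**Lemma 1.** *Suppose every off-diagonal point of $D$ in $S$ is at distance at least $r$ from the diagonal and from all points of $D'$ outside $S$. Then $W_1(D,D')\ge r\,(|D\cap S|-|D'\cap S|)$.*

*Proof.* A bijection sends at most $|D'\cap S|$ of these points to off-diagonal points in $S$. It moves each of the others by at least $r$. ∎

**Lemma 2.** *Let $X$ have at most $n$ nodes. Let $R=I\times I'$, where the interval $I$ lies strictly above the interval $I'$. Up to an error of at most $2n$:*

*(a) $|\mathrm{Dg}_1X\cap R|$ is the number of edges whose pair (highest value, lowest value) lies in $R$;*

*(b) $|\mathrm{Dg}_0X\cap R|$ is the number of edges whose pair (midpoint value, value of the higher end) lies in $R$.*

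*Proof.* (a) A subgraph with $m$ edges has between $m-n$ and $m$ independent cycles. By the loop rule, the number of points in a quadrant $\{\text{upper}\le t,\ \text{lower}\ge s\}$ therefore falls short of the number of edge pairs there by an amount in $[0,n]$. A count in $R$ is the sum of two quadrant counts minus two others.

(b) A component is born either at a node or at a *peak*, meaning a midpoint higher than both ends of its edge. A peak stays isolated until the first of these ends, say $x$, enters. All peaks waiting for $x$ then merge, so all but at most one of them die at level $g(x)$. Thus each node accounts for at most one point born at that node and at most one exceptional peak. Every other point is the pair of a peak. Conversely, every edge whose pair lies in $R$ has a peak. ∎

For $w\in\{u,v\}$, let $d_i(w)$ be the number of neighbors of $w$ in $C_i$. Let $m_i(w)$ be the number of edges among these neighbors. Let $m_\times(w)$ be the number of edges joining a neighbor in $C_1$ to a neighbor in $C_2$.

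**Lemma 3.** *Put $\pi_i=p_i$ if $w\in C_i$, and $\pi_i=q$ otherwise. With probability $1-O(n^{-1/3})$,*

$$d_i(w)=n_i\pi_i+O(n^{2/3}),\qquad m_i(w)=\tfrac12n_i^2\pi_i^2p_i+O(n^{5/3}),\qquad m_\times(w)=n_1n_2\pi_1\pi_2q+O(n^{5/3}).$$

*Proof.* The main terms are the means, up to $O(1)$ for $d_i$ and $O(n)$ for the others. The count $d_i$ is binomial, with variance at most $n$. Each other count is a sum of at most $n^2$ indicators of triangles $wxy$. Disjoint pairs $xy$ give independent indicators, so the variance is at most $2n^3$. Apply Chebyshev's inequality. ∎

From now on we assume that these estimates hold and that $|f-P|\le\delta\le\Delta/4$ on all edges. Every edge value then lies in one of the *windows*

$$I_0=[q-\delta,q+\delta],\qquad I_i=[p_i-\delta,p_i+\delta]\quad(i=1,2).$$

Distinct windows are at least $\Delta/2$ apart.

### 3.2 The Spoke Rule and the Max Rule

Under these two rules every node value is an edge value, so both coordinates of every persistence point lie in windows. Lemma 1 therefore applies to the boxes $B_i=I_i\times I_0$ with $r=\Delta/4$, and gives

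$$L_k\ \ge\ \frac\Delta4\,\Big|\,|\mathrm{Dg}_kG_u\cap B_i|-|\mathrm{Dg}_kG_v\cap B_i|\,\Big|\qquad(k=0,1;\ i=1,2).\tag{3}$$

**Proof of Theorem 1.** Let the center $w$ lie in $C_i$, and let $C_j$ be the other community. There are fewer than $n$ spokes. The remaining edges are classified by Lemma 2 as follows.

| Edge | Number | Midpoint in | Ends in | Box in $\mathrm{Dg}_0$ | Box in $\mathrm{Dg}_1$ |
|---|---|---|---|---|---|
| inside $C_i$ | $m_i(w)$ | $I_i$ | $I_i,\ I_i$ | neither | neither |
| between communities | $m_\times(w)$ | $I_0$ | $I_i,\ I_0$ | neither | $B_i$ |
| inside $C_j$ | $m_j(w)$ | $I_j$ | $I_0,\ I_0$ | $B_j$ | $B_j$ |

Up to $O(n)$, the two counts in $B_1$ thus differ by $m_1(v)$ in dimension 0, and by $|m_1(v)-m_\times(u)|$ in dimension 1. The box $B_2$ is symmetric. By Lemma 3 and (3), for $\{i,j\}=\{1,2\}$,

$$L_0\ge\frac\Delta8\,p_iq^2\,n_i^2-o(n^2),\qquad L_1\ge\frac\Delta8\,p_iq^2\,n_i|n_i-2n_j|-o(n^2).$$

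In the first bound, the larger community gives $n_i^2\ge n^2/4$. For the second, put $y=\min\{n_1,n_2\}/n\le1/2$. If $y\ge1/6$, the smaller community gives $n_i|n_i-2n_j|=y(2-3y)n^2\ge n^2/4$. Otherwise the larger community gives $(1-y)(1-3y)n^2\ge n^2/4$. Both distances are therefore at least $\frac{\Delta}{32}q^2\min\{p_1,p_2\}\,n^2-o(n^2)$. ∎

**Proof of Theorem 2(a).** By symmetry, assume $p_1>p_2$. The lowest value along an edge is now its midpoint value, so only edges between the communities can count toward $B_1$ in Lemma 2(a). The graph $G_v$ has at most $m_\times(v)+n$ such edges. In $G_u$, each of the $m_\times(u)$ such edges that are not spokes does count. Indeed, its end in $C_1$ has a spoke with value in $I_1$, which is the top window. The difference in (3) is therefore at least

$$m_\times(u)-m_\times(v)-O(n)=q^2(p_1-p_2)\,n_1n_2-o(n^2).\qquad∎$$

### 3.3 The Margin Rule

Here the counts are direct, and Lemma 2 is not needed.

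**Proof of Theorem 3.** In the downward sweep, each entering edge either merges two components or closes a cycle. Its value becomes the lower coordinate of one point, of $\mathrm{Dg}_0$ in the first case and of $\mathrm{Dg}_1$ in the second. For $\mathrm{Dg}_1$ this is the loop rule with $t=\infty$. All lower coordinates therefore lie in windows.

Every point has persistence at least $\eta$. A component that dies at an edge contains an end of that edge, so it was born at least $\eta$ higher. Also, no edge stays within an interval shorter than $\eta$, so by the loop rule no point of $\mathrm{Dg}_1$ does. Hence Lemma 1 applies to the strip $S=\mathbb R\times I_1$ with $r=\min\{\eta,\Delta\}/2$.

The edges with values in $I_1$ are exactly the edges inside $C_1$. No earlier edge touches $C_1$, because an earlier edge can only lie inside $C_2$. We count how these edges behave in the two graphs.

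- In $G_u$ there are $d_1(u)+m_1(u)$ of them, and the spokes make them a connected graph on $d_1(u)+1$ nodes. So exactly $d_1(u)$ of them merge components, and exactly $m_1(u)$ close cycles.
- In $G_v$ there are $m_1(v)$ of them, on $d_1(v)$ nodes. So at most $d_1(v)$ merge components, and at most $m_1(v)$ close cycles.

Lemmas 1 and 3 now give

$$L_0\ge r\,\big(d_1(u)-d_1(v)\big)=r\,n_1(p_1-q)-o(n),$$

$$L_1\ge r\,\big(m_1(u)-m_1(v)\big)=\tfrac r2\,n_1^2(p_1^3-p_1q^2)-o(n^2).$$

Exchanging the communities gives the same bounds with index 2. The two maxima in the theorem are at least $\kappa n/2$ and $\kappa n^2/4$, and $c_3<r/2$. So the error terms are absorbed. ∎

This proof counts only inside the communities of $u$ and $v$. It therefore applies to any fixed number of communities with distinct densities above $q$, provided those two communities together hold a constant fraction of the nodes.

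## 4 WHERE SEPARATION FAILS

The results of this section show that the restrictions above are needed. None of them is used in Section 3.

### 4.1 Dimension Zero

**Proof of Theorem 2(c).** Put $h=\lceil\sqrt n\,\rceil$. The probability that some community contains $h$ pairwise nonadjacent nodes is at most

$$2n^h\,(1-\min\{p_1,p_2\})^{h(h-1)/2},$$

which tends to zero. So with high probability, for $w\in\{u,v\}$ and $j=1,2$, the subgraph of $G_w$ induced on $C_j$ has fewer than $h$ connected components.

Let $K$ be one of these components. Under the max rule, classes of $\mathrm{Dg}_0G_w$ are born only at nodes, and no node of $K$ has value above $p_j+\delta$. If $K$ has more than one node, then it is fully present and connected at level $p_j-\delta$. Hence all but at most one of the classes born in $K$ have persistence at most $2\delta$. This also holds trivially when $K$ is a single node.

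Each diagram thus has at most $n$ points, of which at most $2h$ have persistence above $2\delta$. All coordinates are bounded. Sending every point of both diagrams to the diagonal costs $O(\delta n+\sqrt n)$. ∎

### 4.2 Dimension One

**Proof of Theorem 2(b).** Consider the boxes formed by a window and a strictly lower window. There are at most three of them. Points outside these boxes have persistence at most $2\delta$. Within each box, match as many points of the two diagrams as possible, at cost at most $2\delta$ per pair. Send all remaining points to the diagonal. Each diagram has at most $n^2$ points, so $L_1=o(n^2)$ whenever the two counts agree up to $o(n^2)$ in every box.

Under the max rule, an edge inside $C_j$ has all its values in $I_j$. By Lemma 2(a), each box therefore holds at most $m_\times(w)+O(n)$ points of $\mathrm{Dg}_1G_w$. This is $o(n^2)$ if $q=0$ or $\min\{n_1,n_2\}=o(n)$.

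If $p_1=p_2$, the only box is $B_1$. Every non-spoke edge between the communities counts toward it, since its end in the community of the center has value in $I_1$. The two counts are then $m_\times(u)+O(n)$ and $m_\times(v)+O(n)$. They agree up to $o(n^2)$ by Lemma 3. ∎

The same matching shows that neither hypothesis of Theorem 1 can be dropped under the spoke rule. If $q=0$, all values of $G_w$ lie in one window, and the boxes are empty. If $p_1=p_2$ and $n_1=n_2$, the table in Section 3.2 puts $m_\times(w)+m_j(w)+O(n)$ points in the single box, and these counts for $u$ and $v$ agree up to $o(n^2)$. In both cases $L_1=o(n^2)$, so (2) fails for $\epsilon<\kappa/2$.

## 5 CONCLUSION

For a dense block model with different community densities, the separation of local persistence diagrams reduces to counting edges and applying the pigeonhole principle. This proves both bounds of Zhao et al. under the word-for-word node formula when $q>0$, and under any fixed positive margin between nodes and edges. When nodes take the maximum over their edges, the 0-dimensional bound is false, and the 1-dimensional bound requires $q>0$ and communities of comparable size. Sparse models remain open to this method, since there the $O(n)$ error in Lemma 2 can dominate the edge counts.
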